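\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\acid}{$\mathbf{A}^2\mathbf{CiD}^2$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\TC}{\mathrm{TC}}

\title{The Price of Random Pairings:\\ Exact Averaging in Asynchronous Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
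Asynchronous decentralized methods such as \acid{} replace All-Reduce by pairwise exchanges at
Poisson times, and pay for it with a consensus error that decays exponentially. We ask how soon a
better method could make this error vanish. On the complete graph with $n$ workers, each exchanging
one model per unit of time, the answer for linear protocols is $\Theta(\log^2 n/\log\log n)$. With
$q$ models per message, it is $\Theta(\log^2 n/\log(q\log n))$ for every $1\le q\le n$. The upper
bound uses only copies and additions. The lower bound holds over every field, for any number of local
buffers, and for coefficients that depend arbitrarily on all the communications a worker can have
heard of. A rumor crosses the same network in time $\Theta(\log n)$, and an exact average takes no
longer if the pairings are known in advance. Exact averaging is therefore strictly slower than rumor
spreading when pairings are unpredictable, unless each message carries polynomially many models.
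\end{abstract}

\section{Introduction}

Data-parallel training rests on one collective operation, the average of the vectors held by the
workers. Synchronous systems compute it exactly with All-Reduce, following a schedule fixed in
advance. Asynchronous decentralized methods give up the schedule: two workers exchange their models
whenever they happen to be paired \cite{lian,boyd}. This removes idle time, but the average is now only
approached.

Nabli, Belilovsky and Oyallon \cite{acid} model the pairings by independent Poisson processes. Their
method, \acid, adds one momentum buffer per worker and lowers the network factor in the convergence
rate from the inverse spectral gap $\chi_1$ to $\sqrt{\chi_1\chi_2}$, where $\chi_2$ measures the largest
effective resistance of an edge. On the complete graph $\chi_1=\chi_2$, so the momentum leaves their bound
unchanged. There they narrow the gap with All-Reduce by communicating more often, and they
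run a true All-Reduce before and after training. The strongest improvement of the communication
routine that one could ask for is to close this gap altogether, by computing the exact average from the
random pairings themselves.

This work determines the cost of that improvement. One might expect it to be the time $\Theta(\log n)$
needed to spread a rumor. By that time, the pairings contain a tree along which all the inputs could
have been added. However, the tree is only visible afterwards, and each worker has to choose its
messages before knowing which of them will be needed. We show that this costs a further factor
$\log n/\log\log n$, which no linear use of local memory can avoid.

Our contributions are the following. \textbf{(1)} We prove that every decentralized linear protocol
needs time $\Omega(\log^2 n/\log\log n)$ before a single worker holds the exact average. To our
knowledge, the best previous bound for such protocols was the rumor spreading time $\Omega(\log n)$.
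\textbf{(2)} We give a protocol that delivers the exact average to all workers in matching time.
\textbf{(3)} We extend both bounds to messages of $q$ models, which gives the whole trade-off between
time and bandwidth up to a constant factor.

Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:dynamic} the protocol.
Sec.~\ref{sec:informal} explains the obstruction on an example, Sec.~\ref{sec:theory} states the result,
and Sec.~\ref{sec:interpretation} discusses its consequences and its limits. The proofs are in the
appendix.

\section{Related Work}

\paragraph{Asynchronous gossip.} Randomized gossip \cite{boyd} and push-sum \cite{kempe} converge to the
average exponentially fast. The continuized momentum of \cite{even}, used in \cite{dadao,acid}, improves
the rate on poorly connected graphs. Mosk-Aoyama and Shah \cite{mosk} estimate a sum of positive numbers
to relative accuracy $\epsilon$ within $\mathcal O(\epsilon^{-2})$ rumor spreading times. All these
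guarantees are approximate.

\paragraph{Finite-time averaging.} If the communications can be scheduled, $\mathcal O(\log n)$ rounds
with one peer per round give the exact average \cite{ying,ding,takezawa}. Shi et al.\ \cite{shi} study
when a chosen sequence of pairwise averages can do so. In the gossip protocols of
\cite{kashyap,chen}, nodes form groups and may call addresses they have learned, and the protocol of
\cite{chen} aggregates in time $\mathcal O(\log n)$. Our protocol also concentrates the sum on fewer and fewer
workers, but it has no say in who meets whom.

\paragraph{Online aggregation and coding.} The closest work is that of Bramas, Masuzawa and Tixeuil
\cite{bramas}, who study exact aggregation under uniformly random pairings. In our time unit, they show
that it takes time $\Theta(\log n)$ when the future is known. When it is not, and each node may transmit
its data only once, it takes time $\Theta(n)$. That lower bound relies on the ban on copies. We allow
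copies and arbitrary linear combinations, as in network coding \cite{deb,haeupler}.

\paragraph{Entropy methods.} Our lower bound borrows three devices. Revealing a few coordinates to make
the others nearly independent is the pinning lemma of \cite{montanari,raghavendra}. Hiding a set among
random decoys and counting the bits needed to find it again comes from work on sunflowers
\cite{alweiss,rao}. Choosing a scale by telescoping entropies is in the spirit of the entropy decrement
argument of \cite{tao}.

\paragraph{Notations:} $\F$ is a field, $e_1,\dots,e_n$ is the canonical basis of $\F^n$, and
$\one=\sum_i e_i$. We write $\ln$ for the natural logarithm. The constants hidden in $\mathcal O$, $\Omega$
and $\Theta$ are absolute.

\begin{table}[h]
\centering
\caption{Time needed to average on the complete graph, when each worker takes part in one communication
per unit of time.}
\label{tab:times}
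\smallskip
\begin{tabular}{llll}
\toprule
Method & Pairings & Output & Time\\
\midrule
Finite-time topologies \cite{ying,ding,takezawa} & scheduled & exact & $\Theta(\log n)$\\
Convergecast \cite{bramas} & random, known in advance & exact & $\Theta(\log n)$\\
One transmission per node \cite{bramas} & random & exact & $\Theta(n)$\\
Gossip, \acid{} \cite{boyd,even,acid} & random & mean square error $\epsilon$ & $\mathcal O(\log(1/\epsilon))$\\
\midrule
Best linear protocol (\textbf{this work}) & random & exact & $\Theta(\log^2n/\log\log n)$\\
Same, $q$ models per message (\textbf{this work}) & random & exact & $\Theta(\log^2n/\log(q\log n))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

\subsection{Model for the communications and the protocols}\label{sec:model}

We use the communication model of \cite{acid} on the complete graph, with one communication per worker
and per unit of time.

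\begin{assumption}[Poisson pairings]\label{ass:poisson}
Each pair of workers communicates at the times of a Poisson process of rate $1/(n-1)$. These processes
are independent. We call each communication a \emph{contact}.
\end{assumption}

In the notation of \cite{acid}, this network has $\chi_1=\chi_2=1-1/n$. A decentralized worker can base
its decisions on the contacts it may have heard of, which are the following.

\begin{definition}[Past]\label{def:past}
The \emph{backward scan} from worker $i$ at time $t$ starts from the set $\{i\}$ and reads the contacts up
to time $t$ in reverse order. Whenever a contact has an endpoint in the current set, the contact is
recorded and both endpoints join the set. The \emph{past} of $i$ at time $t$ is the list of recorded
contacts, with their times and endpoints.
\end{definition}

Worker $i$ has an input $x^i\in\F^d$. We identify the combination $\sum_j c_jx^j$ with its coefficient
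vector $c\in\F^n$.

\begin{definition}[Linear protocol of width $q$]\label{def:protocol}
At time $t$, worker $i$ knows a subspace $K_i(t)\subseteq\F^n$, with $K_i(0)=\mathrm{span}(e_i)$. At a
contact, each of the two workers sends at most $q$ vectors of its subspace, and adds the vectors it
receives to its subspace. The vectors sent are arbitrary measurable functions of the pasts of the two
workers, present contact included, and of a shared random seed independent of the contacts. Worker $i$
\emph{knows the sum} at time $t$ if $\one\in K_i(t)$.
\end{definition}

Memory, computation and control messages about the contacts are thus free. Over $\mathbb R$, knowing
the sum is the same as knowing the average. The communication routine of \acid{} is a linear protocol of
width $1$. It remains one if we add any number of buffers, or let the coefficients depend on the time,
the worker and its past.

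\subsection{Averaging dynamic}\label{sec:dynamic}

Our protocol works in phases. At the start of a phase, the sum is split into $k$ partial sums, called
\emph{tokens}. They are kept by $k$ distinct \emph{holders}, whose names are known to all. Initially $k=n$
and the tokens are the inputs. Let
\begin{equation}\label{eq:algoparams}
\theta=8\ln n,\qquad \gamma=\max\Big\{1,\sqrt{q/(4\ln n)}\Big\},\qquad \rho=\big\lfloor\sqrt{\gamma\theta}\big\rfloor .
\end{equation}
A phase has four stages of fixed durations.
\begin{enumerate}[leftmargin=*]
\item \textbf{Spread} (duration $12\ln n$). Each holder carries its own token. Any other worker copies the
token of the first carrier it meets, and becomes a carrier of that token.
\item \textbf{Bundle} (duration $2\ln\gamma$). At each contact, the two workers copy all of each other's
tokens. The tokens that a worker carries at the end of this stage form its \emph{bundle}.
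\item \textbf{Collect} (duration $\theta$). The workers $1,\dots,z$, with $z=\lceil k/\rho\rceil$, are
\emph{collectors}. Each stores its own bundle and the bundle of every worker it meets.
\item \textbf{Announce} (duration $12\ln n$). The names of the tokens stored by each collector are spread as
control messages. Each stored token is assigned to the first collector that has it. Each collector becomes a
holder, and its new token is the sum of the tokens assigned to it. A token that no collector has stays
with its holder. All other copies are discarded.
\end{enumerate}
Once $k=1$, the Spread stage delivers the sum to every worker. A worker stops sending if it misses an
announcement or would have to send more than $q$ tokens at once. Both events will be unlikely.

\subsection{Informal explanation of the obstruction through the case of tokens}\label{sec:informal}

For $q=1$, a phase lasts $\Theta(\log n)$ and divides the number of tokens by a power of $\log n$. The
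following heuristic suggests that no phase can do much better.

Suppose that the sum is split into $\kappa$ tokens, each copied by $n/\kappa$ workers. Within a small
fraction of the rumor spreading time, each worker can add up $J$ random tokens, where $J$ may be a small
power of $n$. During this time, most pairs of workers have disjoint pasts, so their choices are
independent. For $k=\kappa/J$ of the new partial sums to add up to the total, they must use every token
exactly once. This has probability $\kappa!/\kappa^\kappa\approx e^{-kJ}$. There are at most $n^k$ ways to
choose the $k$ workers afterwards, so we need $J\lesssim\ln n$.

A general protocol has much more freedom. It can choose which messages to keep, cancel a token that was
counted twice, and use codes in which no token can be singled out. To cover these cases, we follow the
following quantity.

\begin{definition}[Dispersion]
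The \emph{dispersion} at time $t$ is the smallest size of a set $I$ of workers such that
$\one\in\sum_{i\in I}K_i(t)$.
\end{definition}

The dispersion starts at $n$, and equals $1$ when some worker knows the sum. We prove that, between two
fixed powers of $n$, it takes time $\Omega(\log n)$ to divide it by a fixed power of $q\log n$.

\subsection{Theoretical analysis}\label{sec:theory}

The lower bound below is proved in Appendix~\ref{app:lower} and the upper bound in
Appendix~\ref{app:upper}.

\begin{proposition}[Optimal time of exact averaging]\label{prop:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $1\le q\le n$,
let $\F$ be any field, and suppose that Assumption~\ref{ass:poisson} holds. Set
\[
T^\star=\frac{\ln^2 n}{\ln(q\ln n)} .
\]
\begin{itemize}
\item \textbf{(Lower bound)} For every linear protocol of width $q$, with probability at least $1-2/n$, no
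worker knows the sum at time $cT^\star$.
\item \textbf{(Upper bound)} The protocol of Sec.~\ref{sec:dynamic} has width $q$ and, with probability at
least $1-2/n$, every worker knows the sum at time $CT^\star$.
\end{itemize}
\end{proposition}

\begin{remark}[Smooth protocols]
The lower bound extends to differentiable rules, by the linearization used in \cite{abelson}. Let the inputs be
real scalars. Let each message consist of $q$ real numbers, computed from the sender's memory by functions
that are chosen from the pasts and the seed. Suppose that there is an input $x^\circ\in\mathbb R^n$ such that,
in every run from $x^\circ$, all these functions and the output functions are differentiable where they are
evaluated. By the chain rule, the differentials at $x^\circ$ form a linear protocol of width $q$. A worker whose
output equals the average near $x^\circ$ knows the sum in that protocol.
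\end{remark}

\subsection{Interpretation and comparison with synchronous methods}\label{sec:interpretation}

Prop.~\ref{prop:main} shows that the exponentially small consensus error of \cite{acid} on the complete
graph can be improved to zero, with high probability and with the same message size. It also fixes the price:
$\Theta(n\log^2n/\log\log n)$ contacts per exact average, whereas $\Theta(n\log n)$ random contacts suffice when
they are known in advance (Tab.~\ref{tab:times}). Additional buffers cannot lower this price, and messages of
$\mathrm{polylog}(n)$ models change it only by a constant factor. The rumor spreading time $\mathcal O(\log n)$ is
reached if and only if $q=n^{\Omega(1)}$.

The lower bound applies to optimization as well. Take $f_i(x)=\frac12\|x-x^i\|^2$. Started from $0$ with exact
gradients, the training dynamic of \cite{acid} is a linear protocol in the $x^i$, and so are its variants with more
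buffers. None of them gives any worker the exact minimizer, for generic inputs, before time $cT^\star$.

The result has the following limits.
\begin{itemize}[leftmargin=*]
\item It concerns exact computation. It does not apply to a protocol that recovers a sum of bounded integers by
rounding an approximation.
\item Def.~\ref{def:protocol} uses the same coefficients for all $d$ coordinates of a model. A linear protocol that
treats the coordinates differently and sends $qd$ scalars is covered only with $q$ replaced by $\min(qd,n)$.
\item The proof still works if a coordinator reveals every contact after a delay of $n\ln n/500$ contacts. It does not
cover a coordinator that chooses the coefficients from the whole history without delay. The coordinator of
\cite{acid} only pairs the workers.
\item The constants are not optimized, and the bound says nothing numerical about clusters of $64$ workers.
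\end{itemize}

\section{Conclusion}

We determined the time that linear protocols need to compute an exact average from Poisson pairings on the
complete graph, for every message size. For messages of one model, it exceeds the rumor spreading time by a factor
$\log n/\log\log n$, and this factor is entirely due to not knowing the future pairings. We leave open the optimal
time for a small positive error, and the optimal time with an instantaneous coordinator.

{\small
\begin{thebibliography}{99}
\bibitem{abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 1980.
\bibitem{alweiss} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 2021.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{bramas} Q.~Bramas, T.~Masuzawa, and S.~Tixeuil. Distributed online data aggregation in dynamic graphs. arXiv:1602.01065, 2016.
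\bibitem{chen} J.-Y.~Chen and G.~Pandurangan. Optimal gossip-based aggregate computation. In \emph{SPAA}, 2010.
\bibitem{cover} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{deb} S.~Deb, M.~M\'edard, and C.~Choute. Algebraic gossip: a network coding approach to optimal multiple rumor mongering. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{ding} L.~Ding, K.~Jin, B.~Ying, K.~Yuan, and W.~Yin. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. In \emph{ICML}, 2023.
\bibitem{even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
\bibitem{haeupler} B.~Haeupler and M.~M\'edard. One packet suffices: highly efficient packetized network coding with finite memory. arXiv:1102.3204, 2011.
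\bibitem{kashyap} S.~Kashyap, S.~Deb, K.~V.~M.~Naidu, R.~Rastogi, and A.~Srinivasan. Efficient gossip-based aggregate computation. In \emph{PODS}, 2006.
\bibitem{kempe} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{FOCS}, 2003.
\bibitem{lian} X.~Lian, W.~Zhang, C.~Zhang, and J.~Liu. Asynchronous decentralized parallel stochastic gradient descent. In \emph{ICML}, 2018.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
\bibitem{mosk} D.~Mosk-Aoyama and D.~Shah. Fast distributed algorithms for computing separable functions. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{acid} A.~Nabli, E.~Belilovsky, and E.~Oyallon. \acid: Accelerating asynchronous communication in decentralized deep learning. In \emph{NeurIPS}, 2023. arXiv:2306.08289.
\bibitem{dadao} A.~Nabli and E.~Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. In \emph{ICML}, 2023.
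\bibitem{raghavendra} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{rao} A.~Rao. Coding for sunflowers. \emph{Discrete Analysis}, 2020.
\bibitem{shi} G.~Shi, B.~Li, M.~Johansson, and K.~H.~Johansson. Finite-time convergent gossiping. \emph{IEEE/ACM Trans. Networking}, 2016.
\bibitem{takezawa} Y.~Takezawa, R.~Sato, H.~Bao, K.~Niwa, and M.~Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. In \emph{NeurIPS}, 2023.
\bibitem{tao} T.~Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum of Mathematics, Pi}, 2016.
\bibitem{ying} B.~Ying, K.~Yuan, Y.~Chen, H.~Hu, P.~Pan, and W.~Yin. Exponential graph is provably efficient for decentralized deep training. In \emph{NeurIPS}, 2021.
\end{thebibliography}}

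\newpage
\appendix
\part*{Appendix}

\section{Notations}

Throughout, $n$ is larger than a suitable absolute constant. For the lower bound we set
\begin{equation}\label{eq:params}
\Delta=\Big\lfloor\frac{\ln n}{500}\Big\rfloor,\qquad b=\lceil70\ln n\rceil,\qquad D=q\lceil\ln n\rceil^4,
\qquad g=\text{the power of $2$ in }[n^{1/200},2n^{1/200}).
\end{equation}
In particular $\Delta+1\le\ln n\le D^{1/4}$ and $9b\Delta\le D$.

For subspaces $K,F\subseteq\F^n$, we write $\dim_F K=\dim K-\dim(K\cap F)$. Entropy, mutual information and relative
entropy are written $\Ent$, $\MI$ and $\KL$, and are only used for variables with finitely many values. The total
correlation of a tuple is $\TC(Z_1,\dots,Z_k)=\sum_i\Ent(Z_i)-\Ent(Z_1,\dots,Z_k)$. If $\omega$ has law $Q$, then
$Q_X$ is its conditional law given $X$.

\section{Technical Preliminaries}

We first list the standard facts of information theory that we use (see \cite{cover}).

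\begin{lemma}[Entropy]\label{lem:entropy}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\E_Q[f]\le\KL(Q\|P)+\ln\E_P[e^f]$ for every $f$. If $Q$ is supported on $A$, then $\KL(Q\|P)\ge\ln(1/P(A))$.
\item $\E[\KL(Q_X\|P)]=\KL(Q\|P)+\MI(X;\omega)$.
\item If $(Z_1,\dots,Z_k)$ has law $Q$ with marginals $Q_i$, then
$\KL(Q\|\bigotimes_iP_i)=\TC(Z_1,\dots,Z_k)+\sum_i\KL(Q_i\|P_i)$. The total correlation is nonnegative. It does not
increase when coordinates are merged, or when a function is applied to each coordinate.
\item Let two laws $Q,P$ on a set of size $M$ be at total variation distance $\delta$. Then
$\delta\le\sqrt{\KL(Q\|P)/2}$ (Pinsker), and their entropies differ by at most $\ln2+\delta\ln M$ (Fano's inequality
for an optimal coupling).
\end{enumerate}
\end{lemma}

\begin{definition}[Tangled and free subspaces]
Let $F$ be a subspace and let $(K_a)_{a\in S}$ be a finite family of subspaces. An index $a$ is \emph{tangled modulo $F$}
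if there are vectors $y_{a'}\in K_{a'}$, $a'\in S$, with $\sum_{a'}y_{a'}\in F$ and $y_a\notin F$. A further subspace $K$
is \emph{free modulo $F$} from the family if $K\cap(F+\sum_aK_a)\subseteq F$.
\end{definition}

\begin{lemma}[Free subspaces change nothing]\label{lem:free}
Appending a free subspace to a family does not change the set of tangled indices.
\end{lemma}
\begin{proof}
Let $y+\sum_ay_a\in F$ with $y\in K$ and $y_a\in K_a$. Since $K$ is free, $y\in F$, and hence $\sum_ay_a\in F$. So the new
index is not tangled and no old index becomes tangled. Taking $y=0$ shows that tangled indices remain tangled.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
Let $\nu$ be a finitely supported law on subspaces of dimension at most $D$, and let $\ell\ge1$ be an integer. Every subspace
$F$ lies in a subspace $\bar F$ with $\dim\bar F\le\dim F+72\ell^2D^2$ and the following property. In a family of
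$\ell'\le\ell$ independent samples of $\nu$, the number $Y$ of indices tangled modulo $\bar F$ satisfies $\E[e^Y]\le4$.
\end{lemma}
\begin{proof}
Let $M=6\ell$. Suppose that there is a family of at most $M$ subspaces of dimension at most $D$ from which $K\sim\nu$ fails
to be free modulo $F$ with probability more than $1/(2M)$. Then add these subspaces to $F$. This adds at most $MD$
dimensions and raises $\E[\dim(K\cap F)]$ by more than $1/(2M)$. Since this expectation is at most $D$, the process stops
after at most $2MD$ steps. Call the result $\bar F$. We have added at most $2M^2D^2=72\ell^2D^2$ dimensions.

Now extend the $\ell'$ samples to $M$ independent samples, and let $T\subseteq\{1,\dots,M\}$ be the set of tangled indices of
the extended family. Given the first $\ell'$ samples, with probability at least $1/2$ every later sample is free from those
before it. In that case $T$ is the set of tangled indices of the first $\ell'$ samples, by Lemma~\ref{lem:free}. Given its
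size, $T$ is a uniformly random subset of $\{1,\dots,M\}$. Therefore
\[
\Prob(Y=y)\le2\,\Prob\big(|T|=y,\ T\subseteq\{1,\dots,\ell'\}\big)\le2(\ell'/M)^y\le2\cdot6^{-y},
\]
and $\E[e^Y]\le2/(1-e/6)\le4$.
\end{proof}

\begin{lemma}[Membership patterns]\label{lem:patterns}
Let $W_1,\dots,W_M$ be subspaces of a space $K$ of dimension at most $D$. As $v$ ranges over $K$, the set $\{l:v\in W_l\}$ takes
at most $(M+1)^D$ values.
\end{lemma}
\begin{proof}
Let $W$ be the intersection of the $W_l$ that contain $v$, with $W=K$ if there is none. Then $v\in W_l$ if and only if
$W\subseteq W_l$. By dimension, $W$ is an intersection of at most $D$ of the $W_l$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We condition on the seed and on the times of the contacts. The protocol becomes deterministic, and the successive pairs
are independent and uniform. We cut this sequence into \emph{rounds} of $n$ contacts, and we group the rounds into
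\emph{windows} of $\Delta$ rounds. Only the first $\ln^2n$ rounds will be considered. We show that one window rarely divides the
dispersion by more than $D^9$. Sec.~\ref{app:trees} and \ref{app:bounds} reduce this to a statement about independent random trees,
which is proved in Sec.~\ref{app:static}.

\subsection{The past of a worker as a tree}\label{app:trees}

Fix a window and condition on all earlier contacts. Assume that no worker had more than $b$ contacts in any earlier round.
The \emph{vertex} $(u,j)$ stands for worker $u$ after $j$ rounds of the window, $0\le j\le\Delta$.

For $j\ge1$, run the backward scan from $(u,j)$ through round $j$ only. It finds workers $u=u_1,u_2,\dots,u_r$, in this order.
The \emph{children} of $(u,j)$ are $(u_1,j-1),\dots,(u_r,j-1)$. The subspace known at a vertex lies in the sum of the subspaces
known at its children. The \emph{mark} of $(u,j)$ is the list of recorded contacts, with their positions in the round and with
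each $u_l$ renamed $l$. Its \emph{arity} is $r$. The law $\mu$ of the mark does not depend on $(u,j)$. By symmetry, given the mark,
$(u_2,\dots,u_r)$ is a uniformly random list of distinct workers other than $u$.

A \emph{tree} of height $0$ is a worker, called a leaf. A tree of height $j\ge1$ is a mark in the support of $\mu$, of some arity $r$,
together with an ordered list of $r$ trees of height $j-1$. We write $\nu_j$ for the law of the tree of height $j$ whose marks are
independent with law $\mu$ and whose leaves are independent uniform workers.

The \emph{unfolding} of $(u,0)$ is $u$. The unfolding of $(u,j)$ consists of its mark and the unfoldings of its children. Each node of an
unfolding corresponds to the same worker as its first leaf. The unfolding of $(u,j)$ therefore lists the part of the past of $u$ that lies in
the window. By Def.~\ref{def:protocol}, it determines the subspace known at $(u,j)$. This is the only place where we use that the
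protocol is decentralized.

A tree is \emph{tame} if it has at most $g$ leaves, all distinct, and each of its marks has arity at most $b$ and at most $b$ contacts per
worker. If a tree $\omega$ is tame and is the unfolding of a vertex in some outcome of the window, let $K(\omega)$ be the subspace it
determines. For all other trees, let $K(\omega)=\{0\}$. Then $K(u)$ is the subspace of worker $u$ at the start of the window. Every tree satisfies
the first relation below, and every tree with subtrees $\omega^1,\dots,\omega^r$ satisfies the second:
\begin{equation}\label{eq:treeprops}
\dim K(\omega)\le1+qb\ln^2n\le D,\qquad K(\omega)\subseteq K(\omega^1)+\dots+K(\omega^r).
\end{equation}

We call a family of trees $\omega_1,\dots,\omega_k$ \emph{successful} if the trees are tame, their leaf sets are pairwise disjoint, and
$\one\in\sum_iK(\omega_i)$. Let $\mathcal A_k$ be the set of successful $k$-tuples of trees of height $\Delta$, and let
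\[
p_k=\nu_\Delta^{\otimes k}(\mathcal A_k).
\]

\subsection{Some useful upper bounds}\label{app:bounds}

We call the window \emph{regular} if every worker has at most $b$ contacts in each round, every mark has arity at most $b$, and the
backward scan from each vertex to the start of the window finds at most $g$ workers.

\begin{lemma}[Regularity]\label{lem:regular}
A window is regular with probability at least $1-3\Delta n^{-2}$.
\end{lemma}
\begin{proof}
The number of contacts of a worker in a round is binomial with mean $2$. It exceeds $b$ with probability at most $2^b/b!\le n^{-3}$.

In a backward scan, a set of size $s$ grows by one at the next contact with probability $2s(n-s)/(n(n-1))\le2s/n$. Let
$r=\lceil3\ln n\rceil$. When the set grows, the product $s(s+1)\cdots(s+r-1)$ is multiplied by $1+r/s$. Its expectation is thus
multiplied by at most $1+2r/n$ per contact, and it is at most $r!\,e^{2rj}$ after $j$ rounds. By Markov's inequality, the size after $j$ rounds
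exceeds $re^{2j+1}$ with probability at most $e^{-r}\le n^{-3}$. Finally $re^3\le b$ and $re^{2\Delta+1}\le g$, and we take a union bound.
\end{proof}

For a set $I$ of workers, run the backward scan through the whole window, starting from $I$. A \emph{collision} is a contact whose two
endpoints are both already in the current set.

\begin{lemma}[Few collisions]\label{lem:collisions}
Let $k\le n^{1/6}$. The probability that the window is regular and some set of $k$ workers has more than $4k$ collisions is at most $n^{-k}$.
\end{lemma}
\begin{proof}
Fix the set. In a regular window its scan never holds more than $kg$ workers. While this is so, each contact is a collision with conditional
probability at most $(kg/n)^2$. So $4k$ collisions occur with probability at most $(\Delta k^2g^2/n)^{4k}\le n^{-2k}$. There are at most $n^k$ sets.
\end{proof}

\begin{lemma}[Extracting disjoint trees]\label{lem:extract}
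Suppose that the window is regular. Let $I$ be a set of $k$ workers with at most $4k$ collisions, whose subspaces at the end of the window have
$\one$ in their sum. Then there are $k'$ vertices, with $k/g\le k'\le9b\Delta k$, whose unfoldings form a successful family.
\end{lemma}
\begin{proof}
We only consider the vertices $(u,\Delta)$ with $u\in I$, called top vertices, and their descendants. Call a vertex \emph{crowded} if it shares
a child with another vertex.

There are at most $8k$ crowded vertices. Indeed, run the one-round scans from all the vertices of a level simultaneously. The set of a crowded vertex
first meets another set at a contact that joins the two sets, and this contact is a collision. Each endpoint of a collision lies in at most one set that was
disjoint from all the others until then. So a collision accounts for at most two crowded vertices.

Call a vertex \emph{dirty} if it is crowded or has a crowded descendant, and \emph{clean} otherwise. Vertices of level $0$ are clean. On a shortest
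descending path from a dirty vertex to a crowded one, every vertex but the first is the child of an uncrowded vertex, so it has a unique parent. A dirty
vertex is thus determined by a crowded vertex and a level. Hence there are at most $8k\Delta$ dirty vertices.

Let $\mathcal R$ be the set of clean vertices that are top vertices or children of dirty vertices. Then $k'=|\mathcal R|\le k+8k\Delta b\le9b\Delta k$.
Replacing dirty vertices by their children repeatedly shows that the subspaces known at $\mathcal R$ have $\one$ in their sum. Every strict descendant of a clean
vertex has a unique parent, which is clean. So the descendants of the vertices of $\mathcal R$ form pairwise disjoint trees, and these are tame by regularity.
Finally, for $u\in I$, the first clean vertex among $(u,\Delta),\dots,(u,0)$ lies in $\mathcal R$. So $u$ is a leaf of one of the trees, which gives $k'g\ge k$.
\end{proof}

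\begin{lemma}[Comparison with independent trees]\label{lem:compare}
Let $k\le n^{1/5}$. The probability that the unfoldings of some $k$ vertices form a successful family is at most $n^{2k}p_k$.
\end{lemma}
\begin{proof}
Fix tame trees $\omega_1,\dots,\omega_k$ of heights $j_1,\dots,j_k$, with disjoint leaf sets and $s\le kg$ leaves in total. Each tree can be the unfolding of only
one vertex. The event that all of them occur is an intersection of elementary events, one per internal node. Each elementary event prescribes the outcome of a
one-round scan, names included. For a mark $\sigma$ of arity $r$, it has probability
\[
\frac{\mu(\sigma)}{(n-1)\cdots(n-r+1)}\le\frac{\mu(\sigma)}{(n-b)^{r-1}} .
\]
The sum of $r-1$ over the internal nodes of a tree is its number of leaves minus one. So the product of the probabilities of the elementary events is at most
$(1-b/n)^{-s}\prod_in\,\nu_{j_i}(\omega_i)$.

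We compare the probability of the intersection with this product, one position of the contact sequence at a time. At each position of its round, an elementary
event either prescribes the pair or requires it to avoid a given set. The events of one round involve disjoint sets of workers. A uniform pair avoids $a$ given workers
with probability $(1-\frac an)(1-\frac a{n-1})\ge1-\frac{2a}n$. There are three cases.
\begin{itemize}
\item If no pair is prescribed, the joint probability is at most the product, because $1-\sum_lx_l\le\prod_l(1-x_l)$ for $x_l\in[0,1]$.
\item If one pair is prescribed, the joint probability is at most $(1-2s/n)^{-1}$ times the product. This happens at most $sb\Delta$ times.
\item If several pairs are prescribed, the joint probability is $0$.
\end{itemize}
Since $s^2b\Delta=o(n)$, all the trees occur with probability at most $2\prod_in\,\nu_{j_i}(\omega_i)$.

Now raise each tree to height $\Delta$ by adding marks with no contact on top of it. For a tree that can occur, this preserves tameness, the leaves and the subspace.
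The mark with no contact has probability $(1-2/n)^n\ge e^{-3}$, and each tree of height $\Delta$ comes from at most $\Delta+1$ trees. Summing over successful families gives
the bound $2\big(n(\Delta+1)e^{3\Delta}\big)^kp_k\le n^{2k}p_k$.
\end{proof}

\subsection{Independent trees rarely succeed}\label{app:static}

The following statement is the core of the proof.

\begin{proposition}\label{prop:static}
Suppose that $D\le g$, that $g^{16}\le k\le n^{1/5}$, and that $p_k\ge n^{-3k}$. Then the dispersion at the start of the window is at most $D^8k$.
\end{proposition}

We keep these hypotheses for the whole subsection and write $P=\nu_\Delta^{\otimes k}$. We will expand $\one$ down the trees, and drop each term that falls in a fixed
subspace of small dimension. The main step is to choose these subspaces so that few terms survive at every height.

\paragraph{Few nodes are tangled.} For a node $a$ of a tree, let $K_a$ be the subspace of the subtree rooted at $a$. Fix a height $j$ and a subspace $F$. Let $\bar F$ be
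given by Lemma~\ref{lem:closure} for $\ell=g^3$ and the law of $K(\tau)$, $\tau\sim\nu_j$. We call it the \emph{$j$-closure} of $F$. Since $72g^6D^2\le k$,
\begin{equation}\label{eq:closuredim}
\dim\bar F\le\dim F+k .
\end{equation}
Consider $B$ disjoint blocks of indices in $\{1,\dots,k\}$, each of size at most $g^2$. Let $Y_\beta$ be the number of indices tangled modulo $\bar F$ in the family $(K_a)$,
where $a$ ranges over the nodes of height $j$ in the trees of block $\beta$. We set $Y_\beta=0$ if there are more than $g^3$ such nodes, which never happens on $\mathcal A_k$.
Under $P$, given the marks above height $j$, the subtrees of height $j$ are independent with law $\nu_j$. So $\E_P[\exp\sum_\beta Y_\beta]\le4^B$. By Lemma~\ref{lem:entropy}(a),
every law $Q$ on $\mathcal A_k$ satisfies
\begin{equation}\label{eq:tangled}
\E_Q\Big[\sum_{\beta=1}^BY_\beta\Big]\le\KL(Q\|P)+B\ln4 .
\end{equation}

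\paragraph{Expanding the sum.} For $\omega=(\omega_1,\dots,\omega_k)\in\mathcal A_k$, choose $v_i\in K(\omega_i)$ with $\sum_iv_i=\one$. The trees are distinct, so we can make this choice
depend only on the unordered set of trees. For each tree $\tau$ with subtrees $\tau^1,\dots,\tau^r$, use \eqref{eq:treeprops} to fix linear maps $\psi_l:K(\tau)\to K(\tau^l)$ with
$\sum_l\psi_l(v)=v$. Pushing $v_i$ down through these maps gives each node $a$ a vector $w_a\in K_a$. The vector of an internal node is the sum of the vectors of its children.

We will choose deterministic subspaces $\mathrm{span}(\one)=F_{\Delta+1}\subseteq F_\Delta\subseteq\dots\subseteq F_0$. They define \emph{candidates} $\mathcal C_j$ and \emph{survivors}
$\mathcal S_j$ among the nodes of height $j$:
\[
\mathcal C_\Delta=\{\text{the $k$ roots}\},\qquad\mathcal S_j=\{a\in\mathcal C_j:w_a\notin F_j\},\qquad\mathcal C_{j-1}=\{\text{children of nodes of }\mathcal S_j\}.
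\]
A candidate that does not survive is \emph{pruned}. The subspace $F_j$ contains $\one$ and the vectors of all the nodes pruned at heights at least $j$. Hence
$\sum_{a\in\mathcal S_j}w_a\in F_j$, and therefore
\begin{equation}\label{eq:alltangled}
\text{every index of the family }(K_a)_{a\in\mathcal S_j}\text{ is tangled modulo }F_j .
\end{equation}

\begin{lemma}[Pruning]\label{lem:pruning}
Let $Q_{\Delta+1}=P(\,\cdot\mid\mathcal A_k)$. For $j=\Delta,\dots,0$, we can choose a subspace $F_j\supseteq F_{j+1}$ and a law $Q_j$ on $\mathcal A_k$ such that
\[
\KL(Q_j\|P)\le\KL(Q_{j+1}\|P)+k,\qquad\dim F_j\le\dim F_{j+1}+D^7k,\qquad\E_{Q_j}|\mathcal S_j|\le D^2k .
\]
\end{lemma}

Since $\KL(Q_{\Delta+1}\|P)=\ln(1/p_k)\le3k\ln n$, the first inequality gives $\KL(Q_j\|P)\le4k\ln n$ for all $j$.

\begin{proof}
Suppose that the choices above height $j$ have been made, so that $\mathcal C_j$ is defined. For a law $Q$ on $\mathcal A_k$ and a subspace $F\supseteq F_{j+1}$, introduce the potential
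\[
\Psi(Q,F)=\Phi(Q,F)+D^{-2}\dim F+D^4\,\KL(Q\|P),\qquad\text{where}\quad\Phi(Q,F)=\E_Q\Big[\sum_{a\in\mathcal C_j}\dim_FK_a\Big].
\]
It has a minimizer $(Q,F)$, because $Q$ ranges over a simplex and $F$ enters through finitely many bounded integers. It is convex in $Q$ and invariant under permutations of the $k$ trees,
so we may take $Q$ exchangeable. We set $(Q_j,F_j)=(Q,F)$.

We have $\Phi(Q_{j+1},F_{j+1})\le D\cdot bD^2k\le D^4k$. Comparing the minimizer with $(Q_{j+1},F_{j+1})$ gives the first inequality of the lemma, and also
$\dim F-\dim F_{j+1}\le D^2(D^4k+4D^4k\ln n)\le D^7k$.

It remains to bound $m=\E_Q|\mathcal S_j|$. We will mix the survivors with independent decoys. Steps 1 to 3 show that it takes about $m/3$ units of entropy to tell them apart.
Steps 4 and 5 show that, because of \eqref{eq:alltangled}, it takes much less.

From now on $\omega$ has law $Q$. Let $G_i$ be the set of subtrees rooted at the survivors of height $j$ in $\omega_i$. The sets $G_1,\dots,G_k$ are exchangeable, with mean size $J=m/k$.
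They are pairwise disjoint, because all the leaves are distinct. A tame tree has at most $g\Delta$ marks, each with at most $b^2$ contacts, so it is described by $g\,\mathrm{polylog}(n)$ bits.
Hence $G_i$ takes at most $e^{g^2}$ values.

\medskip\noindent\textbf{Step 1: pinning.}
Group $G_1,G_2,\dots$ into consecutive batches $\Gamma_1,\Gamma_2,\dots$ of $g^2$ sets each. Let $\eta_r=\Ent(\Gamma_{r+1}\mid\Gamma_1,\dots,\Gamma_r)\in[0,g^4]$. By exchangeability,
\[
\eta_r-\eta_{r+1}=\MI(\Gamma_{r+1};\Gamma_{r+2}\mid\Gamma_1,\dots,\Gamma_r).
\]
This is at most $g^{-4}$ for some $r<g^8$. Put $t=rg^2\le g^{10}$ and $X=(G_1,\dots,G_t)$. Then $\Ent(X)\le g^{12}$, and Lemma~\ref{lem:entropy}(b) gives
\begin{equation}\label{eq:pinKL}
\E[\KL(Q_X\|P)]\le\KL(Q\|P)+g^{12}\le5k\ln n .
\end{equation}
Given $X$, the indices larger than $t$ are still exchangeable. So any two disjoint tuples of at most $g^2$ of the sets $G_i$, $i>t$, have mutual information at most $g^{-4}$ given $X$.

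\medskip\noindent\textbf{Step 2: a scale at which unions lose information.}
Define
\[
h(L)=\Ent(G_{t+1}\cup\dots\cup G_{t+L}\mid X),\qquad\xi=\E\Big[\sum_{\tau\in G_{t+1}}\ln\frac1{\nu_j(\tau)}\Big].
\]
Under $\nu_\Delta$, a tree is tame and contains a given set $G$ of subtrees of height $j$ with probability at most $g^{|G|}\prod_{\tau\in G}\nu_j(\tau)$. By Lemma~\ref{lem:entropy}(a), the
law of $\omega_{t+1}$ given $(G_{t+1},X)$ therefore has mean relative entropy at least $\xi-J\ln g$ with respect to $\nu_\Delta$. By Lemma~\ref{lem:entropy}(c) and \eqref{eq:pinKL}, its law
given $X$ alone has mean relative entropy at most $5k\ln n/(k-t)\le6\ln n$. By Lemma~\ref{lem:entropy}(b), the difference is a mutual information, so
\[
h(1)\ge\MI(G_{t+1};\omega_{t+1}\mid X)\ge\xi-J\ln g-6\ln n .
\]
In the other direction, a Poisson sample of trees with intensity $g^2\nu_j$ equals a given set $V$ with probability $e^{-g^2}\prod_{\tau\in V}g^2\nu_j(\tau)$. Entropy is at most cross-entropy,
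and the $G_i$ are disjoint, so
\[
h(g^2)\le g^2\,(1+\xi-2J\ln g).
\]
Subtracting and telescoping over the powers of two gives
\[
\sum_{L\in\{1,2,4,\dots,g^2/2\}}\frac{2h(L)-h(2L)}{2L}=h(1)-\frac{h(g^2)}{g^2}\ge J\ln g-7\ln n .
\]
The sum has $2\log_2g$ terms. Hence there is an $L\le g^2/2$ with
\begin{equation}\label{eq:scale}
2h(L)-h(2L)\ge L\,(J\ln2-7\ln n).
\end{equation}

\medskip\noindent\textbf{Step 3: the survivors are hard to tell from decoys.}
Form $B=\lfloor(k-t)/L\rfloor$ disjoint blocks of $L$ indices larger than $t$, so that $k/2\le BL\le k$. Let $V_\beta$ be the union of the $G_i$ over block $\beta$, and let $V_0$ be the union
over all the remaining indices. Given $X$, draw forests $\omega^{(1)},\dots,\omega^{(B)}$ from $Q_X$, independently of each other and of $\omega$. The set of \emph{decoys} $N_\beta$ is the set
$V_\beta$ computed in $\omega^{(\beta)}$. Let $U_\beta$ be the multiset union of $V_\beta$ and $N_\beta$, and put
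\[
V=(V_0,V_1,\dots,V_B),\qquad U=(V_0,U_1,\dots,U_B).
\]

By Step 1 and Pinsker's inequality, the laws of $U_\beta$ and of $V_1\cup V_2$ given $X$ are at mean total variation distance at most $g^{-2}$. Both live on the multiset unions of $2L$
possible values of $G_i$, and there are at most $e^{2Lg^2}$ of these. By Lemma~\ref{lem:entropy}(d),
\begin{equation}\label{eq:union}
\Ent(U_\beta\mid X)\le h(2L)+3L .
\end{equation}

Next we bound the total correlation of $V$. Given $\omega_i$, each vector $w_a$ of that tree is a fixed linear function of $v_i$. So $G_i$ is determined by which of at most $g(\Delta+1)<n$ fixed
subspaces of $K(\omega_i)$ contain $v_i$. Lemma~\ref{lem:patterns} gives $\Ent(G_i\mid\omega_i)\le D\ln n$. By Lemma~\ref{lem:entropy}(c) and \eqref{eq:pinKL},
\begin{equation}\label{eq:tc}
\TC(V\mid X)\le\TC\big((\omega_i,G_i)_{i\le k}\mid X\big)\le\TC(\omega\mid X)+\sum_i\Ent(G_i\mid\omega_i)\le(5+D)\,k\ln n .
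\end{equation}

The pair $(V,U)$ carries the same information as $(V,N_1,\dots,N_B)$, whose $B+1$ entries are independent given $X$. Therefore
\begin{align*}
\Ent(V\mid U,X)&=\Ent(V\mid X)+Bh(L)-\Ent(U\mid X)\\
&=\Ent(V_0\mid X)+2Bh(L)-\TC(V\mid X)-\Ent(U\mid X)\\
&\ge2Bh(L)-\sum_{\beta=1}^B\Ent(U_\beta\mid X)-\TC(V\mid X).
\end{align*}
We insert \eqref{eq:scale}, \eqref{eq:union} and \eqref{eq:tc}, and use $BLJ\ln2\ge m/3$:
\begin{equation}\label{eq:hard}
\Ent(V\mid U,X)\ge\frac m3-(13+D)\,k\ln n .
\end{equation}

\medskip\noindent\textbf{Step 4: linear algebra tells them apart.}
List the decoys, those of $N_1$ first, then those of $N_2$, and so on. Call a decoy \emph{bad} if its subspace is not free modulo $F$ from the subspaces of all the survivors of $\omega$ at height $j$
and all the earlier decoys. Let $Z$ be the number of bad decoys.

Delete the bad decoys from $U$, and consider the family of the subspaces of all the remaining elements. By \eqref{eq:alltangled} and Lemma~\ref{lem:free}, its indices tangled modulo $F$ are exactly
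the survivors. So $V$ is determined by $U$ and the positions of the bad decoys in $U$. Since $U$ has at most $2kg<n$ elements, these positions are specified by $Z$ and one of at most $n^Z$ choices. Hence
\begin{equation}\label{eq:easy}
\Ent(V\mid U,X)\le(\E[Z]+1)\ln n .
\end{equation}

\medskip\noindent\textbf{Step 5: few decoys are bad.}
Fix a block $\beta$. Add to $F$ the subspaces of the survivors of $\omega$ at height $j$ and of the decoys in $N_1,\dots,N_{\beta-1}$, and let $W$ be the $j$-closure of the result. By \eqref{eq:closuredim},
\[
\E[\dim W]\le\dim F+2Dm+k .
\]
Given $(X,W)$, the forest $\omega^{(\beta)}$ has law $Q_X$. If $\tau\in N_\beta$ is bad, some $y\in K(\tau)\setminus F$ lies in the sum of $W$ and the subspaces of the earlier decoys of $N_\beta$.
We distinguish two kinds of bad decoys.

\emph{First kind: $y\in W$.} Then $\dim_WK(\tau)<\dim_FK(\tau)$. The $B$ blocks are exchangeable under $Q_X$, and $\dim_WK\le\dim_FK$ for every $K$. So the expected number of such decoys in $N_\beta$ is at most
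$\frac1B\E[\Phi(Q_X,F)-\Phi(Q_X,W)]$. By minimality, $\Psi(Q,F)\le\Psi(Q_X,W)$ for every value of $(X,W)$. We take expectations, and use $\E[\Phi(Q_X,F)]=\Phi(Q,F)$ and the first inequality of \eqref{eq:pinKL}:
\[
\E[\Phi(Q_X,F)-\Phi(Q_X,W)]\le D^{-2}(2Dm+k)+D^4g^{12}\le\frac{2m}D+2k .
\]

\emph{Second kind: $y\notin W$.} Then $\tau$ is tangled modulo $W$ among the nodes of height $j$ in block $\beta$ of $\omega^{(\beta)}$. We apply \eqref{eq:tangled} to $Q_X$ and $W$, and use the exchangeability
of the blocks and \eqref{eq:pinKL}. The expected number of such decoys in $N_\beta$ is at most $\frac1B\,5k\ln n+\ln4$.

Summing over the blocks gives $\E[Z]+1\le2m/D+6k\ln n$. With \eqref{eq:hard} and \eqref{eq:easy}, we obtain
\[
m\Big(\frac13-\frac{2\ln n}D\Big)\le(13+D+6\ln n)\,k\ln n .
\]
Since $\ln n\le D^{1/4}$ and $n$ is large, $m\le D^2k$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:static}]
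Take $F_0$ and $Q_0$ from Lemma~\ref{lem:pruning}, and let $\bar F$ be the $0$-closure of $F_0$. Then $\dim\bar F\le1+(\Delta+1)D^7k+k$. The subspace $\sum_u(K(u)\cap\bar F)$, where $u$ ranges over all workers,
has a basis of at most $\dim\bar F$ vectors, each lying in some $K(u)$. So it is contained in $\sum_{u\in I_0}K(u)$ for a set $I_0$ of at most $\dim\bar F$ workers.

Take any forest in $\mathcal A_k$. We have $\one=\sum_uw_u$, where the sum is over its leaves. A leaf $u\notin\mathcal S_0$ lies in the subtree of a pruned node, and the vectors of the leaves of that subtree add up
to an element of $\bar F$. So either $w_u\in K(u)\cap\bar F$, or $u$ is tangled modulo $\bar F$ among the leaves of its own tree. It follows that $\one$ lies in the sum of the subspaces $K(u)$ over $I_0$, over
$\mathcal S_0$, and over these tangled leaves.

We average over $Q_0$ and apply \eqref{eq:tangled} with $k$ blocks of one tree each. The dispersion is at most
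\[
\dim\bar F+D^2k+4k\ln n+k\ln4\le D^8k.\qedhere
\]
\end{proof}

\subsection{Resolution: from one window to the lower bound}

\paragraph{One window.} Suppose that $D\le g$ and $g^{17}\le k\le n^{1/6}$. Condition on the earlier contacts as in Sec.~\ref{app:trees}, and suppose that the dispersion at the start of the window exceeds $D^9k$.
Every integer $k'\in[k/g,\,9b\Delta k]$ satisfies $g^{16}\le k'\le n^{1/5}$ and $D^8k'\le D^9k$. So $p_{k'}<n^{-3k'}$ by Prop.~\ref{prop:static}. Lemmas~\ref{lem:collisions}, \ref{lem:extract} and
\ref{lem:compare} then give
\begin{equation}\label{eq:window}
\Prob\big(\text{the window is regular and ends with dispersion at most }k\big)\le n^{-k}+\sum_{k'\ge g^{16}}n^{-k'}\le n^{-3}.
\end{equation}

\paragraph{All windows.} Let $R=\lfloor\ln n/(135\ln D)\rfloor$. Suppose first that $R\ge2$, which implies $D\le g$. Put $k_i=g^{17}D^{9(R-i)}$ for $0\le i\le R$. Then $k_0\le n^{1/10}n^{1/15}=n^{1/6}$, and
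the initial dispersion $n$ exceeds $k_0$. We apply Lemma~\ref{lem:regular} and \eqref{eq:window} to the first $R$ windows in turn. With probability at least $1-R(3\Delta n^{-2}+n^{-3})\ge1-1/n$, all of them are regular and the
dispersion after window $i$ exceeds $k_i$ for every $i\le R$. In particular, no worker knows the sum after $R$ windows.

If $R\le1$, we only use the regularity of the first window. At its end, each worker's subspace involves at most $g<n$ inputs, so no worker knows the sum.

In both cases, with probability at least $1-1/n$, no worker knows the sum after
\[
N=\max(R,1)\,\Delta\ge\frac{\Delta\ln n}{270\ln D}\ge cT^\star
\]
rounds, where we used $\ln D\le5\ln(q\ln n)$. The number of contacts up to time $N$ is Poisson with mean $Nn/2$. It is less than $Nn$ with probability $1-e^{-\Omega(n)}\ge1-1/n$. This proves the lower bound of
Prop.~\ref{prop:main}.\qed

\section{Proof of the upper bound}\label{app:upper}

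\paragraph{The stages rarely fail.} A rumor known to $s$ workers reaches a new one at rate $\lambda_s=s(n-s)/(n-1)\ge1$. Its total spreading time $T$ is a sum of independent exponential variables, so
\[
\E[e^{T/2}]=\prod_{s=1}^{n-1}\Big(1-\frac1{2\lambda_s}\Big)^{-1}\le\exp\Big(\sum_{s=1}^{n-1}\frac1{\lambda_s}\Big)\le e^2n^2 .
\]
Hence a Spread or Announce stage is incomplete with probability at most $n\cdot e^2n^2\cdot n^{-6}=e^2n^{-3}$.

If $\gamma=1$, the Bundle stage is empty and each bundle has one token. If $\gamma>1$, the size of a bundle is at most the number of workers found by a backward scan of duration $2\ln\gamma$. Since $\lambda_s\le s$,
this number is dominated by a Yule process of rate $1$, that is, by a geometric variable of mean $\gamma^2$. It exceeds $q$ with probability at most $e^{-q/\gamma^2}=n^{-4}$.

Up to an event of probability $\mathcal O(n^{-3})$ per phase, the protocol thus coincides with an ideal one, in which the Spread and Announce stages run to completion and messages are not limited. We analyze the ideal
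protocol. In it, each token is either added to exactly one new token or kept, so the tokens always add up to the sum of the inputs.

\paragraph{One phase.} Suppose that the phase starts with $k\ge2$ tokens, and fix one of them. During the Spread stage, each new carrier copies a uniformly random earlier carrier. This is a P\'olya urn, so the final numbers
of carriers form a uniformly random composition of $n$ into $k$ positive parts. The number $S$ of carriers of our token therefore satisfies, for all $s\ge1$,
\[
\Prob(S=s)=\binom{n-s-1}{k-2}\Big/\binom{n-1}{k-1}\le\frac{k-1}{n-1}.
\]
Let $S'$ be its number of carriers after the Bundle stage. Since $\lambda_s\ge s/2$ for $s\le n/2$, the variable $S'$ dominates $\min(n/2,\Sigma)$, where $\Sigma$ is a sum of $S$ independent geometric variables of mean $\gamma$.
Each of these has Laplace transform $1/(1+\gamma(e^y-1))\le1/(1+\gamma y)$ at $y>0$.

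Given the first two stages, all $z$ collectors miss the token with probability at most $e^{-yS'}$, where $y=z\theta/(n-1)$. Hence
\[
\Prob(\text{the token is missed})\le e^{-\theta/2}+\frac{k-1}{n-1}\sum_{s\ge1}(1+\gamma y)^{-s}=n^{-4}+\frac{k-1}{\gamma\theta z}.
\]
The new number of tokens $k^+$ is $z$ plus the number of missed tokens. We have $z-1\le(k-1)/\rho$, $k\le\rho z$ and $\rho^2\le\gamma\theta$, so
\[
\E[k^+-1]\le\frac{k-1}\rho+kn^{-4}+\frac{k(k-1)}{\gamma\theta z}\le\frac3\rho\,(k-1).
\]
If $k=1$, the only collector carries the token and $k^+=1$.

\paragraph{All phases.} By Markov's inequality, after $R=\lceil2\ln n/\ln(\rho/3)\rceil$ phases more than one token remains with probability at most $n(3/\rho)^R\le1/n$. One more Spread stage then gives the sum to every worker.
By \eqref{eq:algoparams}, $\gamma\theta\ge4\sqrt{q\ln n}$, so $\rho\ge(q\ln n)^{1/4}$ and $R+1=\mathcal O(\ln n/\ln(q\ln n))$. Each phase lasts at most $33\ln n$. The total time is $\mathcal O(T^\star)$, and the total failure
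probability is at most $1/n+\mathcal O(Rn^{-3})\le2/n$.\qed

\end{document}
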